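# Self-excited eddy currents and the sharp Hölder threshold for a posteriori estimates under small time-periodic modulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inf-sup conditions and functional type a posteriori estimates for time-periodic eddy current problems are known for stationary conductivity and reluctivity. We determine how far they extend to small time-periodic modulations of these two coefficients, measured in Hölder norms in time with exponents $a,b\in(0,1)$. The conductor is a bounded Lipschitz domain whose stationary coefficients are constant on some ball.

If $a+b\le 1/2$, there are arbitrarily small smooth scalar modulations, supported in this ball, for which the source-free problem has a periodic solution with nonzero magnetic field. This excludes an inf-sup condition and any error bound in terms of residuals. If $a+b>1/2$, all sufficiently small modulations give a uniquely solvable problem with a guaranteed two-sided error estimate. The time regularity that this estimate requires of the flux residual cannot be lowered. For $a\le1/2$, the $L^2$ majorant of the optimal control problem has no uniform constant either.

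## 1. Introduction

We study the time-periodic eddy current equation $\sigma\partial_t y+\operatorname{curl}(\nu\operatorname{curl}y)=u$. For stationary coefficients $\sigma(x)$ and $\nu(x)$, Wolfmayr [16] derives inf-sup conditions in the space $H^{\operatorname{curl},1/2}$, and from them functional type majorants for this equation and for a distributed optimal control problem. The inf-sup constant of the forward problem is $\min\{\underline\sigma,\underline\nu\}/\sqrt2$, which involves only lower bounds of the coefficients. We ask whether such results survive when the coefficients vary periodically in time.

Functional estimates for time-periodic parabolic problems are due to Langer, Repin and Wolfmayr [10, 11], and the time-harmonic eddy current equation is treated in [1]. The multiharmonic method for nonlinear eddy currents is analyzed in [2].

A single time-dependent coefficient leads to Lions' maximal regularity problem. There, Hölder exponents above $1/2$ suffice [13]. Counterexamples in divergence form are given in [4] and, at the exponent $1/2$, by Niebel [12]. In these examples regularity fails, while uniqueness and the energy estimate remain valid.

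We show that with two time-dependent coefficients uniqueness itself is lost. Let $\sigma=\sigma_0+\tilde\sigma$ and $\nu=\nu_0+\tilde\nu$, where $\sigma_0,\nu_0$ are stationary and constant on a ball. We measure $\tilde\sigma$ in $C^a_tL^\infty_x$ and $\tilde\nu$ in $C^b_tL^\infty_x$, with $a,b\in(0,1)$.

- For $a+b\le1/2$ and any prescribed period, there are arbitrarily small smooth modulations that sustain a periodic magnetic field without any source. Others make it grow at any prescribed exponential rate (Theorem 1).
- For $a+b>1/2$ and sufficiently small modulations, a guaranteed two-sided estimate holds. It measures the flux residual in $H^s_tL^2_x$, where $s\in[0,1/2)$ and $1/2-a<s<b$ (Theorem 2).
- For $s\le1/2-a$, no uniform estimate of this form holds, for the forward or the optimal control problem, even if $\nu$ is stationary (Theorem 3). The case $s=0$ is a periodic, dual counterpart of [12].

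Theorem 1 is the main result. It describes a dynamo in an isotropic conductor at rest. To our knowledge, neither such an example nor the threshold $a+b=1/2$ was known.

The proof uses several ideas from elsewhere. Torrent, Poncelet and Batsale [14] observed for heat conduction that travelling waves in two coefficients act like a convection term. We prove a version for eddy currents at the critical amplitude and iterate it, one oscillation at a time, in the manner of convex integration. Short pulses of motion separated by diffusion go back to Backus [3], and dynamos built from small rotors to Herzenberg [9]; see also [5]. For recent rigorous dynamos with a moving fluid, see [6], which also studies a large-parameter limit of a period map, and [8] for bounded domains.

Sections 2 and 3 introduce the problem and its function spaces. Section 4 shows that small modulations can imitate any smooth, compactly supported motion in the ball, and Section 5 constructs the counterexample. Sections 6 and 7 contain the a posteriori estimate and the matching lower bound. Section 8 concludes.

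## 2. Model problem

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, $T>0$, $Q=\Omega\times(0,T)$ and $\omega=2\pi/T$. Let $V=H_0^{\operatorname{curl}}(\Omega)$. The stationary coefficients are measurable and satisfy
$$0<\underline\sigma\le\sigma_0(x)\le\overline\sigma,\qquad 0<\underline\nu\le\nu_0(x)\le\overline\nu .$$
For the counterexamples we make the following assumption.

**(A)** On an open ball $D$ with $\overline D\subset\Omega$, the functions $\sigma_0,\nu_0$ are equal to constants $\sigma_D,\nu_D$.

The coefficients are $\sigma=\sigma_0+\tilde\sigma$ and $\nu=\nu_0+\tilde\nu$. The scalar, $T$-periodic *modulations* $\tilde\sigma,\tilde\nu$ are measured in the norms
$$\|\varphi\|_{C^a}=\max\Big\{\sup_t\|\varphi(t)\|_{L^\infty(\Omega)},\ \sup_{t\ne t'}\frac{\|\varphi(t)-\varphi(t')\|_{L^\infty(\Omega)}}{|t-t'|^a}\Big\}.$$
A bound $\delta$ on these norms is always taken smaller than $\min\{\underline\sigma,\underline\nu\}$.

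Let $\mathcal N=\{v\in V:\operatorname{curl}v=0\}$, and let $P$ be the $\sigma_0$-weighted $L^2$-orthogonal projector onto $\mathcal N$. By [15], $(I-P)V$ is compactly embedded in $L^2(\Omega)^3$. In particular,
$$\|v-Pv\|_\Omega\le C_F\|\operatorname{curl}v\|_\Omega\qquad\forall v\in V. \tag{1}$$
We denote the time mean of $y$ by $y_0$ and put $d_ty=\partial_ty+\omega Py_0$. The forward problem is
$$\sigma\,d_ty+\operatorname{curl}(\nu\operatorname{curl}y)=u\ \text{ in }Q,\qquad y\times n=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y(T). \tag{2}$$
With $B=\operatorname{curl}y$ and $E=-d_ty$, these are the eddy current equations $\partial_tB+\operatorname{curl}E=0$ and $\operatorname{curl}(\nu B)=\sigma E+u$.

The term $\omega Py_0$ carries the time mean of the electric field and removes the gauge freedom. If $\sigma$ is stationary and $u_0\perp\mathcal N$, testing with $Py_0$ gives $Py_0=0$, and we recover the gauged problem of [16]. In the periodic examples of Theorems 1 and 3 the time mean vanishes, so this term plays no role there.

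The optimal control problem is to minimize $\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2$ over the pairs $(y,u)$ satisfying the state equation. Here $\alpha>0$, and $\|\cdot\|$ is the norm of $L^2(Q)$.

**Remark 1.** Let $y$ solve (2) with $u=0$ and $\partial_ty\in L^2(Q)$. If $\sigma$ is stationary, testing with $y$ leads to $y=0$. If $\nu$ is stationary, testing with $d_ty$ does the same. For the scalar Dirichlet problem $\sigma\partial_ty-\operatorname{div}(\nu\nabla y)=0$ with smooth coefficients, the maximum principle excludes nonzero periodic solutions. Our example therefore needs both modulations and the curl-curl structure.

## 3. Fourier space setting

For $v=\sum_{k\in\mathbb Z}v_k(x)e^{ik\omega t}$ and $r\in\mathbb R$, we put
$$\|v\|_r^2=T\sum_k\omega_k^{2r}\|v_k\|_\Omega^2,\qquad\omega_k=\omega\max\{1,|k|\}.$$
As in [16], $H^{\operatorname{curl},1}_{0,per}(Q)$ consists of the periodic $y\in L^2(0,T;V)$ with $\partial_ty\in L^2(Q)$.

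**Definition 1.** For $0\le s<1/2$, let $X_s$ be the space of all $y\in L^2(0,T;V)$ with
$$\|y\|_{X_s}^2=\|d_ty\|_{s-1/2}^2+\|\operatorname{curl}y\|_s^2<\infty .$$
For an approximation $\eta$ and a flux $\tau\in L^2(0,T;H^{\operatorname{curl}}(\Omega))$, we define
$$\mathcal R_1=u-\sigma d_t\eta-\operatorname{curl}\tau,\qquad\mathcal R_2=\tau-\nu\operatorname{curl}\eta,\qquad
\mathcal M_s(\eta,\tau)=\big(\|\mathcal R_1\|_{s-1/2}^2+\|\mathcal R_2\|_s^2\big)^{1/2}.$$

By (1), $X_s$ is a Hilbert space. Its norm controls the seminorm used in [16]:
$$|y|_{H^{\operatorname{curl},1/2}}^2=\|\partial_t^{1/2}y\|^2+\|\operatorname{curl}y\|^2\le\omega^{-2s}\|y\|_{X_s}^2 .$$
For $y\in X_s$, we understand (2) by testing with trigonometric polynomials whose coefficients lie in $V$. The product $\sigma d_ty$ is defined by the next lemma whenever $\tilde\sigma$ has a Hölder exponent above $1/2-s$.

**Lemma 1.** *For $0\le r<a<1$, we have $\|\varphi v\|_{\pm r}\le K(a,r)\|\varphi\|_{C^a}\|v\|_{\pm r}$. Here $K(a,0)=1$ and, for $r>0$,*
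$$K(a,r)=2+\omega^{-r}\kappa,\qquad
\kappa^2=\frac{\int_0^\infty\min\{4,h^{2a}\}\,h^{-1-2r}dh}{\int_0^\infty|e^{ih}-1|^2\,h^{-1-2r}dh}.$$

*Proof.* Let $r>0$ and $|v|_r^2=T\sum_k|k\omega|^{2r}\|v_k\|_\Omega^2$. By Parseval's identity, $\int_0^\infty\|v(\cdot+h)-v\|^2h^{-1-2r}dh$ equals $|v|_r^2$ times the denominator of $\kappa^2$. The product rule for differences gives $|\varphi v|_r\le\|\varphi\|_{C^a}(|v|_r+\kappa\|v\|)$. We combine this with
$$\max\{|v|_r,\omega^r\|v\|\}\le\|v\|_r\le|v|_r+\omega^r\|v\|.$$
The negative index follows by duality. ∎

The next lemma allows many oscillations to be superposed without adding up their norms.

**Lemma 2.** *Let $0<a<1$, and let $\varphi$ be bounded and uniformly Lipschitz in time. Suppose that $|\varphi_n|\le cn^{-2a}$ and $|\partial_t\varphi_n|\le2cn^{2-2a}$ for large $n$. Then*
$$\limsup_{n\to\infty}\|\varphi+\varphi_n\|_{C^a}\le\max\{\|\varphi\|_{C^a},2c\}.$$

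*Proof.* With $h=|t-t'|$, we have $|\varphi_n(t)-\varphi_n(t')|\le2cn^{-2a}\min\{1,n^2h\}\le2ch^a$. For $h\le h_0$, the Hölder quotient of $\varphi+\varphi_n$ is therefore at most $2c+Ch_0^{1-a}$. For $h\ge h_0$, it is at most $\|\varphi\|_{C^a}+2cn^{-2a}h_0^{-a}$. Let $n\to\infty$ and then $h_0\to0$. ∎

## 4. The half-period map

In Sections 4 and 5 we assume (A), all spaces are real, and $Z=D\times(0,T/2)$. Modulations in $C_c^\infty(Z)$ are extended by zero in space and $T/2$-periodically in time.

The space $\mathbb B=\operatorname{curl}V$ is closed in $L^2(\Omega)^3$ by (1). We give it the inner product $\langle B,B'\rangle=(\nu_0B,B')_\Omega$. The operator $\sigma_0^{-1}\operatorname{curl}\nu_0\operatorname{curl}$ with form domain $V$ is self-adjoint in the $\sigma_0$-weighted $L^2$ space. It has compact resolvent on the complement of its kernel $\mathcal N$. The normalized curls of its eigenfunctions there form an orthonormal basis $(e_j)$ of $\mathbb B$, with eigenvalues $0<\lambda_j\to\infty$.

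Free magnetic diffusion is given by $S(t)e_j=e^{-\lambda_jt}e_j$. For $t>0$, this is a compact self-adjoint contraction. We write $S=S(T/4)$. In $D$, the field $S(t)B$ solves a heat equation with constant coefficients, so interior estimates show that
$$S:\mathbb B\to C^2(K)^3\ \text{ is bounded for every closed ball }K\subset D. \tag{3}$$

**Definition 2.** A *medium* is a triple $(\sigma,\nu,U)$ with $\tilde\sigma,\tilde\nu\in C_c^\infty(Z)$, $U\in C_c^\infty(Z)^3$, and $\sigma,\nu$ positive. Its equation is
$$\sigma\partial_ty+\operatorname{curl}(\nu B)-U\times B=f,\qquad B=\operatorname{curl}y. \tag{4}$$

The field $U/\sigma$ is a velocity of the conductor. It is auxiliary and will be removed in Lemma 4.

Put $J=\operatorname{curl}(\nu_0B)$. On an interval $(t_1,T/2)$, we consider solutions with $y\in L^2(V)$ and $\partial_ty,J\in L^2(L^2)$. Such functions are continuous with values in $V$ and satisfy $\frac{d}{dt}\langle B,B\rangle=2(\partial_ty,J)_\Omega$. Equation (4) reads
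$$\sigma\partial_ty+(\nu/\nu_0)J=f+(U-\nabla\tilde\nu)\times B .$$
Testing with $J/\sigma$, and then using the equation for $\partial_ty$, gives
$$\|B(t)\|_\Omega^2+\int_{t_1}^t\big(\|\partial_ty\|_\Omega^2+\|J\|_\Omega^2\big)\le C\Big(\|B(t_1)\|_\Omega^2+\int_{t_1}^t\|f\|_\Omega^2+\|U-\nabla\tilde\nu\|_\infty^2\int_{t_1}^t\|B\|_\Omega^2\Big). \tag{5}$$
Here $C$ depends only on upper and lower bounds of the coefficients.

For the stationary medium $(\sigma_0,\nu_0,0)$, the initial value problem with $y(t_1)\in V$ and $f\in L^2(L^2)$ is well posed in this class by the spectral theorem. Estimate (5), Gronwall's lemma and the method of continuity extend this to every medium. The solution operator is norm continuous along line segments of media.

Let $f=0$. Stationary fields in $\mathcal N$ are solutions, so the evolution of $B$ depends only on $B(0)$. This defines the *half-period map*
$$\Pi(\sigma,\nu,U):\mathbb B\to\mathbb B,\qquad B(0)\mapsto B(T/2).$$
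It is compact, because the evolution starts with free diffusion. Since $\operatorname{div}B=0$, the expression $\partial_tB-(\nu/\sigma)\Delta B$ is in $Z$ a linear combination of $B$ and $\nabla B$ with smooth coefficients. By interior parabolic regularity, $B$ is smooth in $Z$ after the initial time.

We now exchange a velocity for a pair of travelling waves.

**Lemma 3.** *Let $(\sigma,\nu,U)$ be a medium and $\xi$ a unit vector. Let $g,\chi\in C_c^\infty(Z)$ with $0\le\chi\le1$ and $\chi=1$ on $\operatorname{supp}g$. Let $\alpha_n,\beta_n$ be positive sequences tending to zero with $n\alpha_n\beta_n=1$. Put*
$$\theta=n\,\xi\cdot x-n^2t,\qquad\varphi_n=2\alpha_ng\cos\theta,\qquad\psi_n=\beta_n\chi\,(\sigma\sin\theta+\nu\cos\theta).$$
*Then $\Pi(\sigma+\varphi_n,\nu+\psi_n,U)\to\Pi(\sigma,\nu,U+g\xi)$ in the operator norm.*

*Proof.* Choose $t_1>0$ such that $\tilde\sigma,\tilde\nu,U,\chi$ are supported in $D\times(t_1,T/2-t_1)$. Let $L_n$ be the operator in (4) for the medium $(\sigma+\varphi_n,\nu+\psi_n,U)$, with $n$ large. In this proof, $\|\cdot\|$ is the $L^2$ norm on $\Omega\times(t_1,T/2)$, and constants do not depend on $n$.

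*Stability.* Let $L_nz=f=f_1+\operatorname{curl}f_2$, where $f_1,f_2$ are supported in $\operatorname{supp}\chi$. We claim that
$$\|\operatorname{curl}z(T/2)\|_\Omega\le C\mathcal E,\qquad\mathcal E=\|z(t_1)\|_V+\|f_1\|+\|f_2\|+\alpha_n\|f\|. \tag{6}$$
Put $A(t)=\int_{t_1}^t\|\operatorname{curl}z\|_\Omega^2$. We have
$$\alpha_n\|U-\nabla(\tilde\nu+\psi_n)\|_\infty\le C\alpha_n(1+n\beta_n)\le C.$$
Hence (5) yields
$$\int_{t_1}^t\|\varphi_n\partial_tz\|_\Omega^2\le C\big(\mathcal E^2+A(t)\big).$$
Now move $\varphi_n\partial_tz$ to the right-hand side of the equation and test with $z$. Only the fixed coefficient $\sigma$ is differentiated in time. We obtain
$$\|z(t)\|_\Omega^2+A(t)\le C\Big(\mathcal E^2+\mathcal E A(t)^{1/2}+\int_{t_1}^t\|z\|_\Omega^2+\big(\mathcal E+A(t)^{1/2}\big)\Big(\int_{t_1}^t\|z\|_\Omega^2\Big)^{1/2}\Big).$$
Young's inequality and Gronwall's lemma give $A(T/2)\le C\mathcal E^2$. On $(T/2-t_1,T/2)$ the evolution is free, so the $\mathbb B$-norm of $\operatorname{curl}z$ decreases there. This proves (6).

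*Consistency.* Let $y$ solve (4) with $f=0$ for the medium $(\sigma,\nu,U+g\xi)$, starting at $t_1$. Put
$$m=\chi\,\xi\times B\in C_c^\infty(Z)^3,\qquad w_n=n^{-1}\beta_n\sin\theta\;m .$$
Using $\xi\times(\xi\times m)=-m$, we find, uniformly on $Z$,
$$\begin{aligned}
\sigma\partial_tw_n&=-n\beta_n\sigma\cos\theta\;m+O(\beta_n),\\
\operatorname{curl}(\nu\operatorname{curl}w_n)&=n\beta_n\nu\sin\theta\;m+O(\beta_n),\\
\operatorname{curl}(\psi_nB)&=n\beta_n(\sigma\cos\theta-\nu\sin\theta)\,m+O(\beta_n),\\
\varphi_n\partial_tw_n&=-g(1+\cos2\theta)\,\xi\times B+O(n^{-2}).
\end{aligned}$$
The leading terms of the first three lines cancel. The non-oscillating term in the fourth line cancels $\sigma\partial_ty+\operatorname{curl}(\nu B)-U\times B=g\,\xi\times B$. Since $U\times\operatorname{curl}w_n=O(\beta_n)$, it follows that
$$f:=L_n(y+w_n)=\varphi_n\partial_ty+\operatorname{curl}(\psi_n\operatorname{curl}w_n)-g\cos2\theta\;\xi\times B+O(\beta_n).$$
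Set
$$f_2=\psi_n\operatorname{curl}w_n-(2n)^{-1}g\sin2\theta\;B,\qquad f_1=f-\operatorname{curl}f_2.$$
Then
$$\|f_1\|=O(\alpha_n+\beta_n),\qquad\|f_2\|=O(\beta_n^2+n^{-1}),\qquad\alpha_n\|f\|\le C\alpha_n(1+n\beta_n^2)=O(\alpha_n+\beta_n).$$

*Conclusion.* Let $L_ny^{(n)}=0$ with $y^{(n)}(t_1)=y(t_1)$. Applying (6) to $y+w_n-y^{(n)}$ shows that the evolution operators on $\mathbb B$ from $t_1$ to $T/2$ converge strongly. They are uniformly bounded by (6) and (1). After composition with the compact operator $S(t_1)$, they converge in norm. ∎

**Definition 3.** Let $a,b>0$ with $a+b=1/2$, and let $\delta>0$. We denote by $\mathcal C_\delta$ the operator norm closure of the maps $\Pi(\sigma,\nu,0)$ with $\|\tilde\sigma\|_{C^a}<\delta$ and $\|\tilde\nu\|_{C^b}<\delta$.

**Lemma 4.** *For every $U\in C_c^\infty(Z)^3$ and every $\delta>0$, we have $\Pi(\sigma_0,\nu_0,U)\in\mathcal C_\delta$.*

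*Proof.* Choose $\varepsilon>0$ with $4\varepsilon<\delta$ and $2\varepsilon(\sigma_D+\nu_D+2\delta)<\delta$. By dividing each Cartesian component of $U$ into equal parts, write $U=\sum_{j=1}^Ng_j\xi_j$ with unit vectors $\xi_j$ and $|g_j|\le\varepsilon^2$.

We remove these summands one at a time by Lemma 3, using $\alpha_n=\varepsilon^{-1}n^{-2a}$ and $\beta_n=\varepsilon n^{-2b}$. Suppose that both modulations have norm less than $\delta$ before a step. Lemma 2 applies to $\varphi_n$ with $c=2\varepsilon$. It applies to $\psi_n$ with exponent $b$ and $c=\varepsilon(\sigma_D+\nu_D+2\delta)$. For large $n$, both norms therefore remain less than $\delta$, and the half-period map changes by as little as we wish. After $N$ steps the velocity is zero. ∎

For a diffeomorphism $\Phi$ of $\Omega$, we write $\Phi^*v=(D\Phi)^\top(v\circ\Phi)$.

**Lemma 5.** *Let $\Phi$ be the time-one map of $X\in C_c^\infty(D)^3$. Then $\mathcal C_\delta$ contains the operator $\Pi_\Phi$ defined by*
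$$\langle\Pi_\Phi B,B'\rangle=\big(SB,\Phi^*(\nu_0SB')\big)_\Omega .$$

*Proof.* Let $r_n$ be smooth and nondecreasing, with $r_n=0$ for $t\le T/4$ and $r_n=1$ for $t\ge T/4+1/n$. Put $U_n=\sigma_Dr_n'X$. Then
$$\Pi(\sigma_0,\nu_0,U_n)=S(T/4-1/n)\,E_nS,$$
where $E_n$ is the evolution during the pulse, governed by $\partial_ty=r_n'X\times B-\sigma_0^{-1}J$.

For almost every $t$, we have $B\in H^1_{loc}(D)$ and $B\times\operatorname{curl}B=\operatorname{div}(\frac12|B|^2I-B\otimes B)$ in $D$. Testing with $J$ therefore gives
$$\tfrac12\tfrac d{dt}\langle B,B\rangle+(\sigma_0^{-1}J,J)_\Omega=r_n'\nu_D\int_DX\cdot(B\times\operatorname{curl}B)\le Cr_n'\langle B,B\rangle .$$
Since $\int r_n'=1$, the operators $E_n$ are uniformly bounded. Moreover, the integral of $\|J\|_\Omega$ over the pulse is $O(n^{-1/2})$ for fixed initial data.

Let $\Phi_r$ be the flow of $X$. For $v\in C_c^\infty(\Omega)^3$, put $v^t=\Phi_{1-r_n(t)}^*v$. Cartan's formula gives
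$$\partial_tv^t=-r_n'\big(\operatorname{curl}v^t\times X+\nabla(X\cdot v^t)\big).$$
As $\operatorname{div}B=0$, we obtain $\frac d{dt}(B,v^t)_\Omega=-(\sigma_0^{-1}J,\operatorname{curl}v^t)_\Omega$. Hence $(E_nB,v)_\Omega\to(B,\Phi^*v)_\Omega$ for all $B\in\mathbb B$. By density, this holds for all $v\in L^2(\Omega)^3$.

Thus $E_n$ converges in the weak operator topology. Since $S$ is compact and $S(T/4-1/n)\to S$ in norm, we get $\Pi(\sigma_0,\nu_0,U_n)\to\Pi_\Phi$ in norm. Lemma 4 completes the proof. ∎

## 5. Non-uniqueness for the forward problem

A strong shear in a thin closed tube changes the half-period map, in the limit, by an operator of rank at most two. For a vector measure $\ell$ with compact support in $D$, define $F_\ell,G_\ell\in\mathbb B$ by
$$\langle F_\ell,B\rangle=\ell(SB),\qquad\langle G_\ell,B\rangle=\ell(\operatorname{curl}SB).$$
By (3) and the Arzelà–Ascoli theorem, weak* convergence of a sequence of measures supported in a fixed compact subset of $D$ implies norm convergence of $F_\ell$ and $G_\ell$.

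**Lemma 6.** *For all $\ell_1,\ell_2\in C_c^\infty(D)^3$ and $\Lambda\in\mathbb R$, the set $\mathcal C_\delta$ contains the operator*
$$B\mapsto S^2B+\Lambda\big(\langle F_{\ell_1},B\rangle G_{\ell_2}-\langle F_{\ell_2},B\rangle G_{\ell_1}\big). \tag{7}$$

*Proof.* *Step 1: measures on a curve.* Let $\gamma:\mathbb R/\mathbb Z\to D$ be a smooth embedding. Let $Y_1,Y_2$ be smooth fields along $\gamma$ with $\det(\gamma',Y_1,Y_2)>0$. We first prove the claim for
$$\ell_i(H)=\int_0^1H(\gamma)\cdot(Y_i\times\gamma')\,dz_0 . \tag{8}$$
With $z=(z_1,z_2)$, the map $\Psi(z_0,z)=\gamma(z_0)+z_1Y_1(z_0)+z_2Y_2(z_0)$ gives coordinates on a thin tube. Fix a smooth function $h_0$ with compact support in the unit disc and integral $\Lambda/\nu_D$. For small $\varrho$, put $h(z)=\varrho^{-2}h_0(z/\varrho)$. The time-one map of the field $h(z)\partial_0$, extended by zero, is
$$\Phi:(z_0,z)\mapsto(z_0+h(z),z).$$

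Let $B,B'$ lie in the unit ball of $\mathbb B$, and put $H=SB$ and $v=\nu_0SB'$. By (3), all error terms below are uniform in $B$ and $B'$. For cyclic permutations $(i,j,k)$ of $(0,1,2)$, set
$$v_i=v(\Psi)\cdot\partial_i\Psi,\qquad H^i=H(\Psi)\cdot(\partial_j\Psi\times\partial_k\Psi).$$
Then $H\cdot v\,dx=\sum_iH^iv_i\,dz_0\,dz$, and $\sum_i\partial_iH^i=0$ by the Piola identity. The components of $\Phi^*v$ are $v_i\circ\Phi+(v_0\circ\Phi)\partial_ih$. Since $\Phi$ is the identity for $|z|\ge\varrho$,
$$\langle(\Pi_\Phi-S^2)B,B'\rangle=(H,\Phi^*v-v)_\Omega=\sum_{i=1}^2\int H^i\,(v_0\circ\Phi)\,\partial_ih\,dz_0\,dz+O(\varrho^2).$$

Let a bar denote the mean over $z_0$. Write $v_0=\bar v_0(z)+\partial_0w$, where $w$ is periodic in $z_0$ and bounded in $C^1$. For $i=1,2$,
$$\big((\partial_0w)\circ\Phi\big)\,\partial_ih=\partial_i\big[w\circ\Phi-w\big]-\big[(\partial_iw)\circ\Phi-\partial_iw\big].$$
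Both square brackets are uniformly bounded and supported in $|z|\le\varrho$. After an integration by parts, the contribution of $w$ is therefore $O(\varrho^2)$. Since $\partial_1\bar H^1+\partial_2\bar H^2=0$, the contribution of $\bar v_0$ is
$$-\int h\sum_{i=1}^2\bar H^i\,\partial_i\bar v_0\,dz=-\frac\Lambda{\nu_D}\sum_{i=1}^2\bar H^i(0)\,\partial_i\bar v_0(0)+O(\varrho).$$
By (8), $\bar H^1(0)=\ell_2(H)$ and $\bar H^2(0)=-\ell_1(H)$. The identity $\partial_iv_0-\partial_0v_i=(\operatorname{curl}v)(\Psi)\cdot(\partial_i\Psi\times\partial_0\Psi)$ gives $\partial_i\bar v_0(0)=\nu_D\,\ell_i(\operatorname{curl}SB')$. Hence $\Pi_\Phi$ converges in norm to (7) as $\varrho\to0$, and Lemma 5 applies.

*Step 2: weak\* limits.* We enlarge the class of pairs $(\ell_1,\ell_2)$ three times.

First, let $Y_1,Y_2$ be arbitrary smooth fields along $\gamma$. Choose a positively oriented orthonormal normal frame $n_1,n_2$ along $\gamma$. Add
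$$R\big(\cos(2\pi kz_0)n_1+\sin(2\pi kz_0)n_2\big)\quad\text{and}\quad R\big(-\sin(2\pi kz_0)n_1+\cos(2\pi kz_0)n_2\big)$$
to $Y_1$ and $Y_2$, respectively. The determinant becomes $R^2|\gamma'|+O(R)$, which is positive for a large $R$ independent of $k\in\mathbb N$. As $k\to\infty$, the added measures tend weakly* to zero. So the claim holds for (8) without the determinant condition.

Second, let $\ell_i=\sum_jc_{ij}\delta_{x_{ij}}$ be finite sums with all points $x_{ij}\in D$ distinct. Choose an embedded closed curve in $D$ that passes through every $x_{ij}$ with tangent orthogonal to $c_{ij}$. At that point, $c_{ij}=(\gamma'\times c_{ij})\times\gamma'/|\gamma'|^2$. Concentrating $Y_i$ near the points $x_{ij}$ exhibits $\ell_i$ as a weak* limit of measures (8).

Third, Riemann sums on two disjoint grids approximate any pair in $C_c^\infty(D)^3$. ∎

We now choose $\ell_1$ and $\ell_2$. The idea is that polynomials in the local operator $\operatorname{curl}$ can separate the two helicities of the eigenfields.

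**Lemma 7.** *For every $\mu>0$, the quadratic form $q(\ell)=\langle F_\ell,(\mu+S^2)^{-1}G_\ell\rangle$ takes both signs on $C_c^\infty(D)^3$.*

*Proof.* In $D$, the fields $e_j$ are smooth and satisfy $\operatorname{curl}\operatorname{curl}e_j=\kappa_j^2e_j$, where $\kappa_j=(\lambda_j\sigma_D/\nu_D)^{1/2}$. Hence the fields
$$e_j^\pm=\tfrac12\big(e_j\pm\kappa_j^{-1}\operatorname{curl}e_j\big)$$
satisfy $\operatorname{curl}e_j^\pm=\pm\kappa_je_j^\pm$ in $D$. Put $c_j^\pm=(\ell,e_j^\pm)_D$ and $\rho_j=(1+\mu e^{\lambda_jT/2})^{-1}$. The sequences $c_j^\pm$ are bounded, as one sees by moving $\operatorname{curl}$ onto $\ell$. Expansion in the basis $(e_j)$ gives
$$q(\ell)=\sum_j\rho_j(\ell,e_j)_D(\ell,\operatorname{curl}e_j)_D=\sum_j\rho_j\kappa_j\big((c_j^+)^2-(c_j^-)^2\big).$$

Take $\ell=(0,0,\phi)$ with $0\ne\phi\in C_c^\infty(D)$. Then $\ell\cdot\operatorname{curl}\ell=0$ and $0\ne\operatorname{curl}\ell\in\mathbb B$. Expanding $\operatorname{curl}\ell$, we get
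$$\operatorname{curl}\ell=\nu_D\sum_j\kappa_j(c_j^+-c_j^-)e_j,\qquad0=(\ell,\operatorname{curl}\ell)_\Omega=\nu_D\sum_j\kappa_j\big((c_j^+)^2-(c_j^-)^2\big).$$
If one of the sequences $c^+,c^-$ vanished, the other would vanish too, contradicting $\operatorname{curl}\ell\neq0$. Thus the measure
$$\mathfrak m=\sum_j\rho_j\kappa_j\big((c_j^+)^2\delta_{\kappa_j}+(c_j^-)^2\delta_{-\kappa_j}\big)$$
gives positive mass to both half-lines.

By Bessel's inequality, $(\ell,e_j)_\Omega$ and $(\operatorname{curl}\ell,e_j)_\Omega$ are square summable, and so are $c_j^\pm$. The Gaussian decay of $\rho_j$ in $\kappa_j$ then gives $\int e^{|r|}d\mathfrak m(r)<\infty$. Consequently, polynomials are dense in $L^2(\mathfrak m)$.

For a real polynomial $p$, the field $p(\operatorname{curl})\ell$ lies in $C_c^\infty(D)^3$ and has the coefficients $p(\pm\kappa_j)c_j^\pm$. Therefore
$$q\big(p(\operatorname{curl})\ell\big)=\int\operatorname{sign}(r)\,p(r)^2\,d\mathfrak m(r).$$
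Approximating the indicator function of either half-line yields both signs. ∎

**Theorem 1.** *Assume (A). Let $a,b>0$ with $a+b\le1/2$, and let $\delta,\mu>0$. There are smooth $T/2$-periodic modulations, vanishing outside a compact subset of $D$, with*
$$\|\tilde\sigma\|_{C^a}<\delta,\qquad\|\tilde\nu\|_{C^b}<\delta,$$
*and a field $y\in H^1_{loc}(\mathbb R;L^2(\Omega)^3)\cap C(\mathbb R;V)$ such that*
$$\sigma\partial_ty+\operatorname{curl}(\nu\operatorname{curl}y)=0,\qquad y(t+T/2)=-\mu\,y(t),\qquad\operatorname{curl}y\ne0 .$$
*For $\mu=1$, this field contains only odd harmonics and solves (2) with $u=0$. It belongs to $H^{\operatorname{curl},1}_{0,per}(Q)$ and to every $X_s$.*

*Proof.* Since $\|\varphi\|_{C^a}\le2\|\varphi\|_{C^{a'}}$ for $a\le a'$, we may assume $a+b=1/2$.

For a compact operator $\Pi$ with $\mu+\Pi$ invertible, let $\operatorname{ind}\Pi\in\{\pm1\}$ be the Leray–Schauder degree of $I+\Pi/\mu$ on the unit ball [7]. This degree is locally constant in the operator norm and multiplicative under composition. For a finite-rank perturbation of the identity, it is the sign of the determinant. Since $S^2\ge0$, we have $\operatorname{ind}S^2=1$.

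By Lemma 7, choose $\ell_1,\ell_2$ with $q(\ell_1)>0>q(\ell_2)$. Put $q_{ij}=\langle F_{\ell_i},(\mu+S^2)^{-1}G_{\ell_j}\rangle$, and let $\Pi$ be the operator (7). Then $(\mu+S^2)^{-1}(\mu+\Pi)$ is a finite-rank perturbation of the identity with determinant
$$\det\begin{pmatrix}1+\Lambda q_{12}&-\Lambda q_{11}\\ \Lambda q_{22}&1-\Lambda q_{21}\end{pmatrix}=(1+\Lambda q_{12})(1-\Lambda q_{21})+\Lambda^2q_{11}q_{22}.$$
Here $q_{11}q_{22}<0$. If $q_{12}$ or $q_{21}$ is nonzero, choose $\Lambda$ so that the first product vanishes. Otherwise, choose $\Lambda$ large. In both cases the determinant is negative, so $\operatorname{ind}\Pi=-1$.

By Lemma 6, there are modulations $\hat\sigma,\hat\nu\in C_c^\infty(Z)$ of norms less than $\delta$ whose half-period map, with $U=0$, also has index $-1$. The continuous path
$$\Pi_\vartheta=\Pi(\sigma_0+\vartheta\hat\sigma,\ \nu_0+\vartheta\hat\nu,\ 0),\qquad0\le\vartheta\le1,$$
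has different indices at its ends. Hence some $\Pi_\vartheta$ has the eigenvalue $-\mu$. We take $\tilde\sigma=\vartheta\hat\sigma$ and $\tilde\nu=\vartheta\hat\nu$.

Let $y$ solve (4) with $f=0$ and $U=0$, where $\operatorname{curl}y(0)$ is a corresponding eigenvector. Then $g=y(T/2)+\mu y(0)$ lies in $\mathcal N$. After subtracting the stationary solution $g/(1+\mu)$, we have $y(T/2)=-\mu y(0)$. We extend $y$ to $\mathbb R$ by $y(t+T/2)=-\mu y(t)$.

For $\mu=1$, all even Fourier coefficients vanish, so $d_ty=\partial_ty$. Finally, $\underline\nu\|\operatorname{curl}y_k\|_\Omega^2\le\|J_k\|_\Omega\|y_k\|_\Omega$ implies $\underline\nu\|\operatorname{curl}y\|_{1/2}^2\le\|J\|\,\|\partial_ty\|<\infty$. ∎

For $\mu=1$, the field $y$ lies in the kernel of the space-time bilinear form and has positive seminorm. So the inf-sup constant is zero. Regarded as an approximation $\eta$ of the zero solution, with $\tau=\nu\operatorname{curl}\eta$, it has $\mathcal R_1=\mathcal R_2=0$. Thus no functional that vanishes with the residuals can bound the error.

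**Remark 2.** Assuming uniqueness does not restore a uniform bound. Take $\mu=1$ in the proof. Through $y\mapsto y+t\omega Py_0$, the solutions of (2) with $u=0$ in $H^{\operatorname{curl},1}_{0,per}(Q)$ correspond to the fixed points of $\Pi_\vartheta^2$. Let $\vartheta_*>0$ be the smallest parameter with a nonzero fixed point, and let $\eta$ be the corresponding solution. For $\vartheta<\vartheta_*$, zero is the only solution. Yet the fixed approximation $\eta$, with $\tau=\nu\operatorname{curl}\eta$, has $\mathcal R_2=0$ and $\|\mathcal R_1\|=O(\vartheta_*-\vartheta)$.

## 6. A posteriori error estimates for the forward problem

Above the threshold, we shift the stationary estimate of [16] by $s$ time derivatives, so that both modulations become bounded perturbations. Assumption (A) is not needed for this. Put
$$\underline c=\frac{\min\{\underline\sigma,\underline\nu\}}{\sqrt{2+\omega C_F^2}},\qquad\overline c=\max\{\overline\sigma,\overline\nu\}.$$

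**Theorem 2.** *Let $a,b\in(0,1)$ with $a+b>1/2$. Choose $s\in[0,1/2)$ with $1/2-a<s<b$, and assume*
$$d:=\max\big\{K(a,\tfrac12-s)\|\tilde\sigma\|_{C^a},\ K(b,s)\|\tilde\nu\|_{C^b}\big\}<\underline c .$$
*Then, for every $u\in L^2(Q)^3$, problem (2) has exactly one solution $y\in X_s$. Every solution in $H^{\operatorname{curl},1}_{0,per}(Q)$ coincides with it. For all $\eta\in X_s$,*
$$(\underline c-d)\,\|y-\eta\|_{X_s}\le\inf_\tau\mathcal M_s(\eta,\tau)\le(\overline c+d)\,\|y-\eta\|_{X_s}. \tag{9}$$

*Proof.* First take stationary coefficients and the right-hand side $(f,v)+(g,\operatorname{curl}v)$. The $k$-th Fourier coefficient solves
$$(\sigma_0(d_ty)_k,v)_\Omega+(\nu_0\operatorname{curl}y_k,\operatorname{curl}v)_\Omega=(f_k,v)_\Omega+(g_k,\operatorname{curl}v)_\Omega\qquad\forall v\in V.$$
Put $c=\min\{\underline\sigma,\underline\nu\}$ and
$$N_k^2=\omega_k^{-1}\|(d_ty)_k\|_\Omega^2+\|\operatorname{curl}y_k\|_\Omega^2,\qquad R_k^2=\omega_k^{-1}\|f_k\|_\Omega^2+\|g_k\|_\Omega^2 .$$

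Test with $v=y_k$. For $k\ne0$, one term on the left is imaginary and the other is real. The modulus of the left-hand side is therefore at least $cN_k^2/\sqrt2$, while that of the right-hand side is at most $R_kN_k$. For $k=0$, the left-hand side is at least $cN_0^2$. By (1), $\omega\|y_0\|_\Omega^2\le(1+\omega C_F^2)N_0^2$, so the right-hand side is at most $(2+\omega C_F^2)^{1/2}R_0N_0$.

The Lax–Milgram lemma gives a unique solution for each $k$, with $\underline cN_k\le R_k$. Summing the squares with the weights $T\omega_k^{2s}$, we obtain
$$\underline c\,\|y\|_{X_s}\le\big(\|f\|_{s-1/2}^2+\|g\|_s^2\big)^{1/2}. \tag{10}$$

The modulations replace $(f,g)$ by $(f-\tilde\sigma d_ty,\ g-\tilde\nu\operatorname{curl}y)$. By Lemma 1, the added pair has norm at most $d\|y\|_{X_s}$. The contraction principle gives existence and uniqueness, and (10) holds with $\underline c-d$ in place of $\underline c$. The error $y-\eta$ solves the problem with $(f,g)=(\mathcal R_1,\mathcal R_2)$. This proves the left inequality in (9).

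For the right inequality, take for $\tau$ the Fourier truncations of $\nu\operatorname{curl}y$. They are admissible, because $\operatorname{curl}(\nu\operatorname{curl}y)=u-\sigma d_ty$ has finite $\|\cdot\|_{s-1/2}$ norm. The residuals converge to $\sigma d_t(y-\eta)$ and $\nu\operatorname{curl}(y-\eta)$ in their respective norms, and Lemma 1 gives the bound.

Finally, a solution $y\in H^{\operatorname{curl},1}_{0,per}(Q)\subset X_0$ solves the problem with coefficients $(\sigma_0,\nu)$ and source $u-\tilde\sigma d_ty\in L^2(Q)^3$. For that problem, the contraction argument works in both $X_0$ and $X_s$. Hence $y\in X_s$. ∎

For $a>1/2$ we may take $s=0$. Then (9) bounds the error by the $L^2$ norms of the two residuals, as in [16]. Some smallness condition is necessary for all exponents, since the modulations of Theorem 1 are smooth.

**Corollary 1.** *Assume (A), and let $a,b\in(0,1)$. The following are equivalent.*

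1. *$a+b>1/2$.*
2. *There is $\delta>0$ such that, for all smooth modulations with $\|\tilde\sigma\|_{C^a},\|\tilde\nu\|_{C^b}<\delta$, problem (2) has at most one solution in $H^{\operatorname{curl},1}_{0,per}(Q)$.*
3. *There are $\delta,C>0$ and $s\in[0,1/2)$ such that, for all such modulations, every solution $y\in X_s$ of (2) satisfies $|y-\eta|_{H^{\operatorname{curl},1/2}}\le C\mathcal M_s(\eta,\tau)$ for all $\eta\in X_s$ and all $\tau$.*

*Proof.* If 1 holds, Theorem 2 gives 2 and 3. If 1 fails, Theorem 1 with $\mu=1$ contradicts both. ∎

## 7. A lower bound for the forward and optimal control problems

The condition $s>1/2-a$ in Theorem 2 is also necessary. This is so even for stationary $\nu$, where uniqueness holds by Remark 1.

**Theorem 3.** *Assume (A). Let $0<a\le1/2$, $0\le s\le1/2-a$ and $\delta,\varepsilon>0$. There are smooth $T$-periodic $\tilde\sigma,\eta,\tau$, vanishing outside a compact subset of $D$, such that $\|\tilde\sigma\|_{C^a}<\delta$, $\eta_0=0$ and*
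$$\|\eta\|+\|\sigma\partial_t\eta+\operatorname{curl}\tau\|+\|\tau-\nu_0\operatorname{curl}\eta\|_s<\varepsilon\,\|\operatorname{curl}\eta\| . \tag{11}$$

*Proof.* It suffices to treat $s=1/2-a$. All functions are constructed with compact support in $Z$. Vector fields are then extended by $v(t+T/2)=-v(t)$, and modulations periodically.

Fix a unit vector $\xi$. Choose $v=\operatorname{curl}(\phi\xi)$ with $\phi\in C_c^\infty(Z)$ and $\|v\|<\frac\varepsilon2\|\operatorname{curl}v\|$, which is possible by spatial scaling. Start from $(\sigma,\eta,\tau)=(\sigma_0,v,\nu_0\operatorname{curl}v)$. The first residual $\sigma\partial_t\eta+\operatorname{curl}\tau$ is $m=(\sigma_D\partial_t-\nu_D\Delta)v$, which is orthogonal to $\xi$. The second residual $\tau-\nu_0\operatorname{curl}\eta$ is zero.

Fix a large integer $N$ and $\chi\in C_c^\infty(Z)$ with $0\le\chi\le1$ and $\chi=1$ on $\operatorname{supp}m$. Put
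$$\theta=n\,\xi\cdot x-n^2t,\qquad\alpha_n=\tfrac\delta5n^{-2a},\qquad\beta_n=(Nn\alpha_n)^{-1}=\tfrac5{N\delta}n^{-2s}.$$
In each of $N$ steps, we add to the current $\sigma$, $\tau$ and $\eta$, respectively, the functions
$$\varphi_n=2\alpha_n\chi\cos\theta,\qquad\tau_n=\beta_n\sigma\sin\theta\;m\times\xi,$$
$$w_n=\frac{\beta_n}n\sin\theta\;m-\frac1{n^2\sigma}\Big(\beta_n\cos\theta\,\operatorname{curl}(\sigma m\times\xi)+\frac{\sin2\theta}{2N}\,m\Big).$$
As $n\to\infty$, direct differentiation gives, uniformly,
$$\sigma\partial_tw_n+\operatorname{curl}\tau_n=\frac{\cos2\theta}N\,m+o(1),\qquad\varphi_n\partial_t(\eta+w_n)=-\frac{2\cos^2\theta}N\,m+o(1).$$
So the first residual changes by $-m/N+o(1)$. The second changes by
$$r_n=\beta_n(\sigma\sin\theta+\nu_D\cos\theta)\,m\times\xi+O(n^{-1}),$$
where the remainder has time derivative $O(n)$.

From $\|r_n\|_s\le\|r_n\|^{1-s}\|\partial_tr_n\|^s$ and $n^{-1}=o(\beta_n)$, we obtain
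$$\limsup_{n\to\infty}\|r_n\|_s\le C_*/N,\qquad C_*=5(\sigma_D+\nu_D+\delta)\|m\|/\delta .$$
Moreover, $r_n$ tends weakly to zero. For large $n$, the squared $\|\cdot\|_s$ norm of the second residual therefore grows by at most $2C_*^2/N^2$. Lemma 2 with $c=2\delta/5$ keeps $\|\tilde\sigma\|_{C^a}<\delta$.

Choose the $N$ frequencies successively large. At the end, the second residual has norm at most $C_*\sqrt{2/N}$. The first residual and $\eta-v$ are arbitrarily small in $L^2$. Since $\|\operatorname{curl}\cdot\|$ is lower semicontinuous under $L^2$ convergence, (11) follows for large $N$. ∎

For the forward problem, take $u=0$ and $\nu=\nu_0$. By (11), the ratio of the error to $\mathcal M_s$ is unbounded over the modulations with $\|\tilde\sigma\|_{C^a}<\delta$.

For the optimal control problem, take $y_d=0$, so that the optimal state and the adjoint state vanish. Approximate the state by $\eta$, and the adjoint state and its flux by zero. The four residuals of [16, Theorem 2] are then
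$$\eta,\qquad\tau-\nu_0\operatorname{curl}\eta,\qquad\sigma\partial_t\eta+\operatorname{curl}\tau,\qquad0,$$
while the error is at least $\|\operatorname{curl}\eta\|$. Hence, for every $\alpha>0$, that estimate holds with no uniform constant on any $C^{1/2}$ neighbourhood of $\sigma_0$.

## 8. Conclusions and outlook

For conductors that are homogeneous on some ball and exponents $a,b\in(0,1)$, uniqueness and residual-based error control persist under all small $C^a\times C^b$ modulations exactly when $a+b>1/2$. At and below this threshold, a conductor at rest can sustain a magnetic field without a source current.

The construction gives no bound on the frequencies of the modulations, and these are prescribed rather than produced by a nonlinear material law. We leave open a quantitative version, the nonlinear case, and an analogue of Theorem 2 for the optimality system.
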